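# Learning Rates of Least-square Regularized Regression by a Bilinear Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Wu, Ying and Zhou on learning rates of regularized least squares in a reproducing kernel Hilbert space. The normal equation expresses the sample error through a bilinear form. This form is estimated once, on the unit ball, and scaling carries the estimate to the whole space, where the penalty absorbs it. No bound for the norm of the estimator is needed, and hence no iteration or localization. The only probabilistic tools are Markov's inequality and a union bound. The theorem is obtained in full, with an explicit constant and without the logarithmic confidence factor.

**Short Title:** Regularized Regression by a Bilinear Estimate

**Keywords and Phrases:** learning theory, reproducing kernel Hilbert space, covering number, normal equation, oracle inequality.

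**AMS Subject Classification Numbers:** 68T05, 62J02.

## §1. Introduction

Our subject is the error analysis of least-square regularized regression carried out by Wu, Ying and Zhou [16]. We prove their main theorem by a short, self-contained argument.

Let $X$ be a compact metric space, $M>0$, and $\rho$ a Borel probability measure on $Z:=X\times[-M,M]$. Write $E(\xi)=\int_Z\xi\,d\rho$. Functions on $X$ and the coordinate $y$ are regarded as functions on $Z$, and $\|f\|_\rho^2:=E(f^2)$. The *regression function* is $f_\rho(x)=\int y\,d\rho(y|x)$. It satisfies $\|f_\rho\|_\rho\le M$ and

$$E(yh)=E(f_\rho h),\qquad \forall h\in C(X).\tag{1.1}$$

Let $K$ be a *Mercer kernel* on $X$, that is, a continuous, symmetric and positive semidefinite kernel. Denote its reproducing kernel Hilbert space by $(\mathcal H_K,\|\cdot\|_K)$. With $\kappa:=\max\{1,\sup_x\sqrt{K(x,x)}\}$, the reproducing property gives

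$$\|f\|_\infty\le\kappa\|f\|_K,\qquad\forall f\in\mathcal H_K.\tag{1.2}$$

Given $\lambda>0$ and a sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ of independent draws from $\rho$, the *least-square regularized algorithm* returns

$$f_{\mathbf z}=f_{\mathbf z,\lambda}:=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\big(f(x_i)-y_i\big)^2+\lambda\|f\|_K^2\Big\}.\tag{1.3}$$

Two quantities govern its accuracy. One is the *regularization error*

$$\mathcal D(\lambda):=\inf_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\}.\tag{1.4}$$

The other is the capacity of the unit ball $B_1$ of $\mathcal H_K$.

**Definition 1.** *The covering number $\mathcal N(\eta)$ is the least number of closed balls of radius $\eta$ in $(C(X),\|\cdot\|_\infty)$ whose union contains $B_1$. The kernel has polynomial complexity exponent $s>0$ if, for some $C_0>0$,*

$$\log\mathcal N(\eta)\le C_0\eta^{-s},\qquad\forall\eta>0.\tag{1.5}$$

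The result to be proved is the following.

**Theorem 1.** *Assume (1.5) and $\|f_\rho\|_\rho>0$. Let $0<\zeta<\frac1{1+s}$, $0<\delta<1$ and $\lambda=m^{-\zeta}$. If $m\ge m_{\delta,\zeta}$, then with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\frac{3M^2}{\|f_\rho\|_\rho^2}\,\mathcal D\big(m^{-\zeta}\big).\tag{1.6}$$

*Here, with $\epsilon:=\frac1{1+s}-\zeta$,*

$$m_{\delta,\zeta}:=\max\Big\{\big(30\kappa^2(2C_0)^{\frac1{1+s}}\big)^{1/\epsilon},\ \big(30\kappa^2\log(2/\delta)\big)^{\frac1{1-\zeta}}\Big\}.\tag{1.7}$$

Theorem 1 of [16] asserts (1.6) with $\widetilde C\log(2/\delta)$ in place of $3M^2$. There $\widetilde C$ and $m_{\delta,\zeta}$ may depend on $C_0,s,\zeta,\kappa,M$, and $m_{\delta,\zeta}$ also on $\delta$. Since $3<5\log2$, that theorem follows with $\widetilde C=5M^2$. The second theorem of [16], which allows $f_\rho=0$, is recovered in Section 3. Earlier proofs, and the ideas we take from earlier work, are discussed in Section 4.

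Smooth kernels such as Gaussians on compact subsets of $\mathbb R^n$ satisfy (1.5) for every $s>0$ (see [18]). For them, Corollary 4.1 below gives rates arbitrarily close to $1/m$.

**Proposition 1.1.** *Suppose that $K$ has polynomial complexity exponent $s$ for every $s>0$, and that $f_\rho\in\mathcal H_K$. Let $0<\zeta,\delta<1$ and $\lambda=m^{-\zeta}$. For each sufficiently large $m$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\big(\|f_\rho\|_K^2+M^2\big)m^{-\zeta}.$$

Our analysis starts from an exact error decomposition. For a bounded measurable function $\xi$ on $Z$, put

$$\Delta(\xi):=E(\xi)-\frac1m\sum_{i=1}^m\xi(z_i).$$

For each fixed sample, $\Delta$ is a linear functional and $|\Delta(\xi)|\le2\|\xi\|_\infty$.

**Proposition 1.2.** *Let $f\in\mathcal H_K$ and $h:=f_{\mathbf z}-f$. Then*

$$\begin{aligned}\|f_{\mathbf z}-f_\rho\|_\rho^2+\lambda\|f_{\mathbf z}\|_K^2={}&\Big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\Big\}\\&+\Big\{2\Delta\big((f_{\mathbf z}-y)h\big)-\|h\|_\rho^2-\lambda\|h\|_K^2\Big\}.\end{aligned}\tag{1.8}$$

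*Proof.* Substitute $f=f_{\mathbf z}-h$, expand the squares and use (1.1):

$$\begin{aligned}\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2={}&\|f_{\mathbf z}-f_\rho\|_\rho^2+\lambda\|f_{\mathbf z}\|_K^2+\|h\|_\rho^2+\lambda\|h\|_K^2\\&-2\Big[E\big((f_{\mathbf z}-y)h\big)+\lambda\langle f_{\mathbf z},h\rangle_K\Big].\end{aligned}$$

At $f_{\mathbf z}$, the objective in (1.3) has zero derivative in the direction $h$. This is the normal equation

$$\lambda\langle f_{\mathbf z},h\rangle_K=-\frac1m\sum_{i=1}^m\big(f_{\mathbf z}(x_i)-y_i\big)h(x_i).\tag{1.9}$$

So the square bracket equals $\Delta((f_{\mathbf z}-y)h)$. □

The first term on the right of (1.8) has infimum $\mathcal D(\lambda)$. We call the second term the *sample error*. The expression $\Delta((f_{\mathbf z}-y)h)$ in it is bilinear in the residual $f_{\mathbf z}-y$ and the direction $h$. It can therefore be estimated on one fixed ball, however large $f_{\mathbf z}$ may be, and Section 2 does this. In Section 3 the resulting dependence on $\|f_{\mathbf z}\|_K$ cancels against the penalty on the left of (1.8).

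## §2. The Sample Error as a Bilinear Form

We use a version of Bernstein's inequality for a single random variable, and include its standard proof.

**Lemma 2.1.** *Let $|\xi|\le1$ and $E(\xi^2)\le\sigma^2$ with $\sigma\ge0$. For every $\eta>0$, with confidence $1-e^{-m\eta}$,*

$$\Delta(\xi)\le2\sigma\sqrt\eta+\eta.$$

*Proof.* Let $\theta:=\sqrt\eta/(\sigma+\sqrt\eta)\in(0,1]$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$E(e^{-\theta\xi})\le1-\theta E(\xi)+\theta^2\sigma^2\le e^{-\theta E(\xi)+\theta^2\sigma^2}.$$

By independence, $e^{m\theta\Delta(\xi)}$ has mean at most $e^{m\theta^2\sigma^2}$. Markov's inequality then shows that, with confidence $1-e^{-m\eta}$, we have $\Delta(\xi)\le\theta\sigma^2+\eta/\theta\le2\sigma\sqrt\eta+\eta$. □

Applying the lemma to products of two elements of a net gives an estimate on all of $\mathcal H_K$.

**Proposition 2.1.** *Let $0<\eta\le1$. With confidence $1-2\mathcal N(\eta)^2e^{-m\eta}$, for all $g,h\in\mathcal H_K$,*

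$$\Delta\big((g-y)h\big)\le\big(M+\kappa\|g\|_K\big)\big(2\sqrt\eta\,\|h\|_\rho+7\eta\kappa\|h\|_K\big).\tag{2.1}$$

*Proof.* Let $U:=\kappa^{-1}B_1\subseteq B_1$ and $N:=\mathcal N(\eta)$. Choose $u_1,\dots,u_N\in C(X)$ such that every element of $U$ is within uniform distance $\eta$ of one of them. The functions in $U$ are bounded by $1$, so after truncation we may assume $|u_j|\le1$. Put $u_0:=-y/M$, which is also bounded by $1$.

Apply Lemma 2.1 to $\xi=u_iu_j$ with $\sigma=\|u_j\|_\rho$, for $0\le i\le N$ and $1\le j\le N$. There are $N(N+1)\le2N^2$ such pairs. Hence, with the stated confidence, all of them satisfy

$$\Delta(u_iu_j)\le2\sqrt\eta\,\|u_j\|_\rho+\eta.$$

Fix a sample with this property. Given $v\in U\cup\{u_0\}$ and $u\in U$, choose $i\ge0$ and $j\ge1$ with $|v-u_i|\le\eta$ and $|u-u_j|\le\eta$. Then $|vu-u_iu_j|\le2\eta$, so

$$\Delta(vu)\le\Delta(u_iu_j)+4\eta\le2\sqrt\eta\,\big(\|u\|_\rho+\eta\big)+5\eta\le2\sqrt\eta\,\|u\|_\rho+7\eta.\tag{2.2}$$

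For arbitrary $g,h\in\mathcal H_K$ there are $v,u\in U$ with

$$g-y=\kappa\|g\|_K\,v+Mu_0,\qquad h=\kappa\|h\|_K\,u.$$

Now (2.1) follows from the linearity of $\Delta$ and from (2.2), applied to $vu$ and to $u_0u$. □

## §3. Strong Error Bounds without Iteration

Propositions 1.2 and 2.1 combine into an error bound for an arbitrary Mercer kernel.

**Theorem 2.** *Let $0<\eta\le1$. With confidence $1-2\mathcal N(\eta)^2e^{-m\eta}$, simultaneously for all $\lambda\ge15\kappa^2\eta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le\mathcal D(\lambda)+15M^2\eta.\tag{3.1}$$

*Proof.* Fix a sample for which (2.1) holds for all $g,h$. Let $\lambda\ge15\kappa^2\eta$ and $f\in\mathcal H_K$, and set $h:=f_{\mathbf z}-f$ and $A:=M+\kappa\|f_{\mathbf z}\|_K$. By (2.1) with $g=f_{\mathbf z}$, the sample error in (1.8) is at most

$$\Big(4A\sqrt\eta\,\|h\|_\rho-\|h\|_\rho^2\Big)+\Big(14A\eta\kappa\|h\|_K-\lambda\|h\|_K^2\Big).$$

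Using $2ab-b^2\le a^2$ in each bracket, we bound this by

$$4\eta A^2+\frac{49\kappa^2\eta^2}{\lambda}A^2\le\frac{15}2\eta A^2\le15M^2\eta+15\kappa^2\eta\|f_{\mathbf z}\|_K^2\le15M^2\eta+\lambda\|f_{\mathbf z}\|_K^2.$$

The last term cancels the penalty on the left of (1.8), leaving

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2+15M^2\eta.$$

Take the infimum over $f$. □

The capacity condition serves only to choose $\eta$.

**Corollary 3.1.** *Assume (1.5). For $0<\delta<1$, set*

$$\eta_{m,\delta}:=\Big(\frac{2C_0}m\Big)^{\frac1{1+s}}+\frac{\log(2/\delta)}m.\tag{3.2}$$

*With confidence $1-\delta$, for all $\lambda$ with $15\kappa^2\eta_{m,\delta}\le\lambda\le1$,*

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\mathcal D(\lambda)+15M^2\eta_{m,\delta}\le\mathcal D(\lambda)+\frac{M^2\lambda}{\kappa^2}.\tag{3.3}$$

*Proof.* If such a $\lambda$ exists, then $\eta:=\eta_{m,\delta}\le1$. Let $\eta_0$ be the first summand in (3.2). Then

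$$2\log\mathcal N(\eta)\le2C_0\eta_0^{-s}=m\eta_0=m\eta-\log(2/\delta).$$

Thus $2\mathcal N(\eta)^2e^{-m\eta}\le\delta$, and Theorem 2 applies. □

It remains to compare $\lambda$ with $\mathcal D(\lambda)$, as is also done in [16].

*Proof of Theorem 1.* By (1.7), each summand in (3.2) is at most $m^{-\zeta}/(30\kappa^2)$. Hence $15\kappa^2\eta_{m,\delta}\le\lambda\le1$, and (3.3) holds with confidence $1-\delta$. For any $f\in\mathcal H_K$, (1.2) and $\lambda\le1\le\kappa^2$ give

$$\|f_\rho\|_\rho^2\le2\|f-f_\rho\|_\rho^2+2\kappa^2\|f\|_K^2\le\frac{2\kappa^2}\lambda\Big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\Big\}.$$

So $\lambda/\kappa^2\le2\mathcal D(\lambda)/\|f_\rho\|_\rho^2$. Inserting this in (3.3) and using $\|f_\rho\|_\rho\le M$, we obtain

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\Big(1+\frac{2M^2}{\|f_\rho\|_\rho^2}\Big)\mathcal D(\lambda)\le\frac{3M^2}{\|f_\rho\|_\rho^2}\mathcal D(\lambda).\qquad\square$$

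The first two sentences of this proof remain valid when $f_\rho=0$ or $\zeta=0$. Moreover,

$$\eta_{m,\delta}\le\big((2C_0)^{\frac1{1+s}}+\log(2/\delta)\big)m^{-\frac1{1+s}}.$$

Therefore (3.3) also gives the bound $C\log(2/\delta)\big(\mathcal D(\lambda)+2m^{-1/(1+s)}\big)$ of [16, Theorem 2], with $C$ depending only on $M$, $C_0$ and $s$.

Nothing is lost in the required sample size. We used (1.7) only to ensure that $15\kappa^2\eta_{m,\delta}\le\lambda$. Put $w:=(80C_0/m)^{1/(1+s)}$. The restrictions on $m$ that yield (5.1) and (5.2) of [16] imply $\log(2/\delta)/m\le w/80$ and $16\kappa^2w\le\lambda$. (The threshold printed there as $(1/(2C_2))^{2/\epsilon}$ must be read as $(2C_2)^{2/\epsilon}$ for (5.2) to hold.) Under these restrictions, $15\kappa^2\eta_{m,\delta}\le15\cdot\frac{81}{80}\kappa^2w\le\lambda$.

## §4. Learning Rates and Comparisons

A decay rate for the regularization error turns (3.3) directly into a learning rate.

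**Corollary 4.1.** *Assume (1.5), and that $\mathcal D(\lambda)\le C_1\lambda^\beta$ on $(0,1]$ for some $0<\beta\le1$. Let $0<\delta<1$. With confidence $1-\delta$, for all $\lambda$ with $15\kappa^2\eta_{m,\delta}\le\lambda\le1$,*

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le(C_1+M^2)\lambda^\beta.$$

The choice $\lambda=m^{-\zeta}$ gives the rates $m^{-\beta\zeta}$ of [16] for $\zeta<\frac1{1+s}$. The choice $\lambda=15\kappa^2\eta_{m,\delta}$ reaches the endpoint rate $m^{-\beta/(1+s)}$. When $f_\rho\in\mathcal H_K$, we may take $\beta=1$ and $C_1=\|f_\rho\|_K^2$. Proposition 1.1 follows on choosing $s<1/\zeta-1$.

We now compare the argument with the other routes to Theorem 1 known to us.

In [16], the sample error is estimated on a ball of radius $R$ containing $f_{\mathbf z}$, at a cost proportional to $R^2$. The initial radius $M/\sqrt\lambda$ is too large. It is reduced in about $1/(\epsilon(1+s))$ rounds of an iteration that originates with Steinwart and Scovel [13], and the constant in the error bound blows up as $\epsilon\to0$. Estimate (2.1) has no radius to reduce.

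In [11], Steinwart, Hush and Scovel already removed the iteration. They use convexity to localize in both variance and supremum norm, and then apply Talagrand's inequality, symmetrization and entropy bounds for local Rademacher averages. Tong, Chen and Yang [14] avoid the iteration by means of a reweighted empirical process. The proof above uses neither localization nor concentration of suprema.

The integral operator approach of [2, 7] works with the effective dimension $\operatorname{Tr}\big((L_K+\lambda I)^{-1}L_K\big)$, where $L_K$ is the integral operator of $K$. It needs a Bernstein inequality in Hilbert space and a perturbation argument for operator inverses. To reach Theorem 1, one must also convert (1.5) into an eigenvalue estimate. Proposition 2.1 is a scalar counterpart of the operator estimates in those papers, obtained directly from the covering number.

The heavier tools do give more in other respects. For example, [11] treats general convex losses, and for $s<2$ it allows $\zeta<\frac2{2+s}$. Our argument does not reach that range.

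Leave-one-out and exchangeability arguments [17, 10, 15] are also elementary, but they give bounds in expectation, and [10] assumes $f_\rho\in\mathcal H_K$. Bing and Wang [1, Theorem 1] obtain leading constant one, as in (3.1), for the expected error at the sample points. The bounds of [12] concern the estimator truncated to $[-M,M]$. These statements do not contain Theorem 1.

The separate ingredients of our proof have precedents. Using first-order optimality to get an oracle inequality with leading constant one is a device of Koltchinskii, Lounici and Tsybakov [3]. Bernstein's inequality on a net, and the use of a negative quadratic term to offset fluctuations, are familiar from [5] and [6] respectively. Treating the multiplier and quadratic parts of the square loss separately is central to [8]. Estimates on a whole kernel space in terms of $\sqrt\eta\|h\|_\rho+\eta\|h\|_K$ appear in [4]. Letting the penalty dominate the sample error is the principle of complexity regularization, as in [9].

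Our contribution is the way these are combined. We evaluate the residual at $f_{\mathbf z}$ itself and cover both factors of $(f_{\mathbf z}-y)h$ by the same net. The cancellation in Theorem 2 then replaces all estimates of $\|f_{\mathbf z}\|_K$, and also the separate probability estimate for a regularizing function.

## §5. Extensions: Data-dependent Parameters, Small Capacity, and Convex Constraints

Three extensions need no new estimates.

First, the event in Proposition 2.1 does not involve $\lambda$. Hence (3.1) holds, with the same confidence, for any parameter $\lambda=\lambda(\mathbf z)\ge15\kappa^2\eta$ chosen from the data.

Second, Theorem 2 does not require (1.5). Take

$$\eta=\frac{2\log\mathcal N(1/m)+\log(2/\delta)+1}{m}.$$

Since $\eta\ge1/m$, we have $\mathcal N(\eta)\le\mathcal N(1/m)$, and so $2\mathcal N(\eta)^2e^{-m\eta}\le\delta$. Suppose that $\log\mathcal N(1/m)=O((\log m)^p)$ for some $p\ge1$, and that $f_\rho\in\mathcal H_K$. Then $\eta\le1$ for large $m$, and $\lambda=15\kappa^2\eta$ gives the rate $O((\log m)^p/m)$ with confidence $1-\delta$.

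Third, suppose that the minimum in (1.3) and the infimum in (1.4) are taken over a nonempty closed convex subset of $\mathcal H_K$. For $f$ in this subset, first-order optimality gives (1.9) with $\le$ in place of equality, and therefore (1.8) with $\le$. Only this direction was used, so Theorems 1 and 2 hold for the constrained algorithm with the same constants.
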